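# Random Exclusions and Incentive Pareto Efficiency in Monopoly Insurance Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monopoly insurance market in which the agent's risk and risk attitude are both hidden. The premium is certain, but the indemnity schedule may be drawn at random.

Suppose first that the insurer is risk neutral and that all types share a claim-size distribution. For a class of preferences that includes CARA expected utility and Yaari's dual utility with power distortions, we determine the form of every incentive-efficient menu, for any type space and any prior. Almost every type's contract is equivalent to a fixed deductible with a random coverage limit. If claim sizes have an increasing hazard rate, it is equivalent to a deductible with an *exclusion*: the claim is denied with some probability, whatever its size. Among claim sizes with a continuous positive density, lotteries are redundant in every market exactly when the density is log-convex on $(0,\infty)$.

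We then turn to dual utility with ordered types, and find that the ordering matters. If higher types are more risk averse, with power-like distortions and bounded losses that vary smoothly with the type, then almost no type receives deterministic partial coverage in an efficient menu. For power distortions and rare claims, under monotone hazard conditions, we solve the social welfare problem of a risk-neutral insurer. If higher types are less risk averse in a curvature sense, yet value coverage more, a risk-neutral monopolist facing a common bounded claim size gains nothing from lotteries.

## 1. Introduction

A buyer of insurance usually knows more than the seller, both about the chance of a loss and about how much that loss is feared. The seller responds with a menu in which some contracts are made deliberately incomplete, so that buyers sort themselves. A basic question is how coverage should be withheld: through a deductible, a limit, coinsurance, or the denial of some claims altogether.

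Rothschild and Stiglitz (1976) and Stiglitz (1977) study this sorting with two types and one loss level, and Chade and Schlee (2012) treat the monopolist's problem for general type distributions. Gershkov et al. (2023) allow a random loss size and use the dual utility of Yaari (1987). Under a regularity condition they obtain layered contracts, including deductibles and limits. Ghossoub et al. (2026) obtain layered contracts when the risk attitude is hidden instead. Andraos and Ghossoub (2026a), our starting point, let a one-dimensional type drive both risk and risk attitude. They derive welfare-maximizing menus under two orderings, in which riskier types are respectively more and less risk averse, and they find the same structure under both. Andraos and Ghossoub (2026b) characterize implementability on general type spaces.

These characterizations concern deterministic contracts. Incentive efficiency in the sense of Holmström and Myerson (1983) and Prescott and Townsend (1984) also admits lotteries, and lotteries can relax incentive constraints (Arnott and Stiglitz, 1988). Two results in the dual-utility literature are closest to ours. Gershkov et al. (2023, Online Appendix A) give an example with one loss level in which reimbursing with a probability below one beats every deterministic menu. Ghossoub et al. (2026, Section 7) randomize the retention function in a two-type model. They prove that an optimum exists, identify its binding constraints, and give an example in which a binary lottery is optimal. To our knowledge, neither the general form of efficient random contracts nor a criterion for when they matter is available. This paper provides both.

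Our main result, Theorem 3.6, concerns a risk-neutral insurer and a claim size whose distribution is common to all types. The claim probability and the risk attitude are hidden, with an arbitrary joint distribution. These are the two dimensions of heterogeneity estimated by Cohen and Einav (2007). Preferences must satisfy a convexity condition that holds for several standard families, with and without expected utility. We show that efficient contracts are equivalent to a fixed deductible with a random limit. For bounded claim sizes with an increasing hazard rate, the conclusion is exact: either the claim is denied, or everything above the deductible is paid. No ordering of types and no regularity of the prior is needed. Theorem 3.7 shows, for continuous positive claim densities, that log-convexity on $(0,\infty)$ is necessary and sufficient for lotteries to be redundant. For every bounded claim size there are markets in which exclusions extract almost all the surplus and deterministic menus almost none (Proposition 3.8).

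Lotteries also separate the two orderings of Andraos and Ghossoub (2026a). Under the first, with power-like distortions and smoothly varying bounded losses, every deterministic contract with partial coverage can be improved (Theorem 4.2). This result allows type-dependent claim sizes and a risk-averse insurer. Theorem 4.4 gives the optimal random menu for power distortions and rare claims. Under a curvature version of the second ordering, deterministic deductibles suffice for profit maximization (Theorem 4.6).

Several ideas come from earlier work. Random denial is the "probabilistic insurance" of Kahneman and Tversky (1979), and Wakker et al. (1997) explain aversion to it by probability weighting. Crocker and Snow (2011) screen through the cause of a loss when that cause is informative, whereas our lottery carries no information. Our comparison tool is the cut criterion of Karlin and Novikoff (1963), used in reinsurance since Ohlin (1969). Theorem 4.2 resembles the rare penalties of Mirrlees (1999) and Landsberger and Meilijson (1994), but our agent never bears more than the premium and the loss. Yang (2026) identifies sets of allocations that are optimal for all priors when types are totally ordered, and Theorem 4.6 follows his strategy of working with downward constraints. Hellwig (2007) proves a related no-randomization result for taxation.

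Section 2 describes the market. Section 3 treats arbitrary type spaces, Section 4 treats dual utility with ordered types, and Section 5 concludes. The proofs are in the Appendices.

## 2. The Insurance Market

The agent's private type $\theta$ lies in a standard Borel space $\Theta$ and has distribution $\mu$. Type $\theta$ faces a loss $L_\theta\ge0$ with survival function $S_\theta(l)=\mathbb P(L_\theta>l)$. An indemnity schedule $I$ is described by its retention $R(l)=l-I(l)$. We impose the no-sabotage condition of Carlier and Dana (2003), so retentions belong to

$$\mathcal R=\{R:\mathbb R_+\to\mathbb R_+ \,:\, R(0)=0,\ R \text{ is non-decreasing and 1-Lipschitz}\},$$

which carries the topology of locally uniform convergence.

**Definition 2.1.** A *contract* is a pair $c=(\lambda,p)$, where $\lambda$ is a Borel probability measure on $\mathcal R$ and $p\ge0$ is a premium. It is *deterministic* if $\lambda$ is a point mass. A *menu* is a Borel family $(c_\theta)_{\theta\in\Theta}$ of contracts.

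The agent chooses a contract and pays $p$. The retention $R$ is then drawn from $\lambda$, independently of the loss. As in Ghossoub et al. (2026), the agent evaluates the overall distribution of final wealth. Preferences are rank dependent:

$$U_\theta(\lambda,p)=u_\theta(-p)-\int_0^\infty u_\theta'(-p-z)\,h_\theta\big(\mathbb P(R(L_\theta)>z)\big)\,dz .$$

Here $u_\theta$ is $C^1$ with $u_\theta'>0$. The distortion $h_\theta$ is absolutely continuous, with $h_\theta'>0$ a.e., $h_\theta(0)=0$ and $h_\theta(1)=1$. In the notation of Andraos and Ghossoub (2026a), $h_\theta(x)=1-g_\theta(1-x)$. Expected utility is the case $h_\theta(x)=x$, and dual utility is the case $u_\theta(x)=x$.

The insurer has a distortion $h^{In}$, and averages over the lottery just as it averages over types:

$$V_\theta(\lambda,p)=p-\mathbb E_\lambda\int_0^\infty h^{In}(S_\theta(l))\,(1-R'(l))\,dl .$$

We assume that $U$ and $V$ are finite and Borel in $(\theta,c)$, and that $V_\theta(c_\theta)$ is $\mu$-integrable for every menu acceptable to all types. If $u_\theta$ has a restricted domain, premia are restricted accordingly.

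**Definition 2.2.** A *deductible with a random limit* has indemnity

$$I(l)=\min\{(l-d)^+,Y\},$$

where $d\in[0,\infty]$ is fixed and $Y\in[0,\infty]$ is random. It is a *deductible with exclusion probability $\kappa$* if $Y=0$ with probability $\kappa$ and $Y=\infty$ otherwise. If also $d=0$, it is a *pure exclusion*.

An exclusion can be written as a clause that denies claims with some attribute unrelated to their size and to the agent's type. The word always refers to claims, not to types.

The next assumption is in force everywhere except in Subsections 3.1 and 4.1.

**Assumption 2.3.** The insurer is risk neutral, so $h^{In}(x)=x$. The loss $L_\theta$ equals $X$ with probability $\pi_\theta\in(0,1]$ and equals $0$ otherwise. The claim size $X>0$ has a type-independent survival function $S$, a finite mean $m$, and essential supremum $\bar L\le\infty$.

Under this assumption, put $G_\lambda(z)=\mathbb P(R(X)>z)\le S(z)$. Then

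$$\mathbb P(R(L_\theta)>z)=\pi_\theta G_\lambda(z),\qquad V_\theta(\lambda,p)=p-\pi_\theta m+\pi_\theta\int_0^\infty G_\lambda(z)\,dz .$$

Two contracts are *equivalent* if they have the same $p$ and the same $G_\lambda$. The insurer and all types are indifferent between equivalent contracts.

## 3. Efficiency with Random Contracts

### 3.1. Incentive Pareto Optimality

**Definition 3.1.** A menu is *feasible* if the following hold:

1. Every type weakly prefers its contract to no insurance.
2. $U_\theta(c_\theta)\ge U_\theta(c_\vartheta)$ for all $\theta,\vartheta\in\Theta$.
3. The profit $\int_\Theta V_\theta(c_\theta)\,d\mu$ is nonnegative.

A feasible menu is *incentive efficient* if no feasible menu weakly raises both the profit and the utility of $\mu$-almost every type, with a strict gain in profit or for a set of types of positive measure.

This is the definition of Andraos and Ghossoub (2026a), with random contracts admitted. Our arguments replace one contract at a time, so we never need to know which incentive constraints bind.

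**Definition 3.2.** A contract $c'$ *supersedes* $c$ at $\theta$ if

$$U_\theta(c')=U_\theta(c),\qquad U_\vartheta(c')\le U_\vartheta(c)\ \text{ for all }\vartheta\in\Theta,\qquad V_\theta(c')>V_\theta(c).$$

**Lemma 3.3.** *Let $(c_\theta)$ be feasible. Let $B$ be an analytic set of pairs $(\theta,c)$ such that $c$ supersedes $c_\theta$ at $\theta$, and let $\Theta_B$ be its projection on $\Theta$. There is a feasible menu that assigns to almost every $\theta\in\Theta_B$ a contract $c$ with $(\theta,c)\in B$, leaves the other contracts unchanged, and gives every type its original utility. If $(c_\theta)$ is incentive efficient, then $\mu(\Theta_B)=0$.*

*Proof.* See Appendix B.1. ∎

### 3.2. The Form of Efficient Contracts

Let $\Omega=\{(z,y):z>0,\ 0<y<S(z)\}$. For a given premium $p$, define

$$k_\theta(z,y)=\pi_\theta\,u_\theta'(-p-z)\,h_\theta'(\pi_\theta y).$$

Then

$$U_\theta(\lambda,p)=u_\theta(-p)-\iint_{0<y<G_\lambda(z)}k_\theta(z,y)\,dz\,dy. \tag{3.1}$$

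A *rank index* is a Borel function $\xi$ on $\Omega$ that is non-decreasing in $z$, is non-increasing in $y$, and has Lebesgue-null level sets. High values of $\xi$ correspond to large and unlikely retained losses.

**Assumption 3.4.** For each $(\theta,p)$ there is a rank index $\xi$, jointly Borel in $(\theta,p,z,y)$, such that $\iint_\Omega(1+|\xi|)k_\theta<\infty$ and:

1. $k_\vartheta/k_\theta$ is a convex function of $\xi$, for every $\vartheta\in\Theta$;
2. $1/k_\theta$ is a strictly convex function of $\xi$.

**Example 3.5.** Let $X$ be bounded. The assumption holds in each of the following markets, for any joint distribution of $\pi_\theta$ and the preference parameter.

- **(a) CARA expected utility**, with coefficient $a_\theta>0$. Take $\xi=z$.
- **(b) CRRA expected utility**, with coefficient $r_\theta>0$, common wealth $w$, and premia below $w-\bar L$. Take $\xi=-\log(w-p-z)$.
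- **(c) Dual utility with $h_\theta(x)=x^{\gamma_\theta}$**, where $0<\gamma_\theta<1$. Take $\xi=-\log y$.
- **(d) Dual utility with $h_\theta(x)=(1+\beta_\theta)x/(1+\beta_\theta x)$**, where $\beta_\theta>0$. Put $a_\theta=\beta_\theta\pi_\theta$ and take $\xi=-y/(1+a_\theta y)$.

In (a)–(c), each $k_\vartheta$ is a positive multiple of $e^{b_\vartheta\xi}$ with $b_\vartheta>0$. In (d), the two ratios are positive multiples of $(1-(a_\vartheta-a_\theta)\xi)^{-2}$ and $(1+a_\theta\xi)^{-2}$. Cases (a), (c) and (d) extend to unbounded $X$ whenever the integrability condition holds.

We say that $X$ has an *increasing hazard rate* if $S$ is log-concave. This includes a constant claim size, all log-concave densities, and their versions capped at an insured value.

**Theorem 3.6.** *Suppose that Assumptions 2.3 and 3.4 hold. In every incentive-efficient menu, the contract $(\lambda_\theta,p_\theta)$ of $\mu$-almost every type has the following properties.*

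1. *It is equivalent to a deductible with a random limit.*
2. *If $X$ has an increasing hazard rate, it is equivalent to a deductible $d_\theta$ with an exclusion probability $\kappa_\theta\in[0,1]$. If $X$ is also bounded, then for $\lambda_\theta$-almost every $R$, either $R(X)=X$ a.s. or $R(X)=\min\{X,d_\theta\}$ a.s.*
3. *If $X$ has a log-convex density on $(0,\infty)$, it is equivalent to a deductible with a deterministic limit.*

*Moreover, every feasible menu can be replaced by a feasible menu with these properties that gives each type the same utility and earns at least the same profit.*

*Proof.* See Appendix B.2. ∎

The two clauses play different roles. The deductible places retained risk on small losses, and the exclusion places it on large and unlikely ones. Moving retained risk from the middle to both ends can be done so that the intended type is indifferent, every other type is weakly worse off, and the insurer pays less.

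Part 2 excludes contracts that can be optimal in deterministic models. In its bounded case, a feasible menu is dominated if a positive mass of types receives coinsurance, a binding positive limit, or several separated layers on the support of $X$.

### 3.3. The Value of Lotteries

Call a market *ordered* if it has finitely many dual-utility types with a common claim probability and with concave, Lipschitz, pointwise ordered distortions.

**Theorem 3.7.** *Suppose that Assumption 2.3 holds and that $X$ has a density $f$ that is continuous and positive on $(0,\bar L)$. The following are equivalent.*

1. *$\bar L=\infty$ and $f$ is log-convex.*
2. *Every contract is equivalent to a deterministic contract.*
3. *In every ordered market with two types, the supremum of profit over feasible menus is the same with and without lotteries.*

*Proof.* See Appendix B.3. ∎

Statement 2 does not involve preferences or the prior. Deterministic contracts are therefore without loss for exponential and Lomax claim sizes, and for gamma and Weibull claim sizes with shape at most one. For bounded claims, the loss can be almost total.

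**Proposition 3.8.** *Suppose that Assumption 2.3 holds and that $X$ is bounded. For each $\delta>0$ there is an ordered market in which a feasible menu of pure exclusions earns at least a fraction $1-\delta$ of the full-information profit, while every feasible deterministic menu earns at most a fraction $\delta$ of it.*

*Proof.* See Appendix B.4. ∎

Unbounded gains from lotteries are known in multi-good pricing (Briest et al., 2015; Hart and Nisan, 2019), and our construction uses the equal-revenue prior familiar from that literature. Here the gain arises even with a single loss level.

## 4. The Case of Dual Utilities

Throughout this section, $u_\theta(x)=x$ and $\Theta=[\underline\theta,\bar\theta]$.

### 4.1. Type Ordering and the Inefficiency of Deterministic Menus

We first let higher types be more risk averse. Assumption 2.3 is not imposed in this subsection.

**Assumption 4.1.** Losses lie in $[0,\bar L]$ with $\bar L<\infty$, and the following hold.

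1. $L_\theta$ has a positive density $f_\theta$ with respect to a fixed measure whose support contains $\bar L$. The map $\theta\mapsto\log f_\theta(l)$ is $C^2$, and its first two derivatives are bounded uniformly in $(\theta,l)$.
2. For $0<x\le\max_\vartheta S_\vartheta(0)$,
$$h_\theta'(x)=x^{\gamma(\theta)-1}\,b(\theta,-\log x).$$
Here $\gamma:\Theta\to(0,1)$ is $C^2$ with $\gamma'<0$, and $\log b$ is $C^2$ and bounded together with its derivatives of orders one and two.
3. For all $\theta$ and all $l\in(0,\bar L)$,
$$\frac{\partial}{\partial\theta}\big[h_\theta(S_\theta(l))\big]>0\qquad\text{and}\qquad h_\theta(S_\theta(l))>h^{In}(S_\theta(l)).$$

Condition 1 allows atoms, including one at zero. Condition 3 says that higher types value each layer strictly more and that the insurer is strictly less risk averse than the agent. Condition 2 covers the power distortions $x^{\gamma(\theta)}$. It makes $h_\theta'$ unbounded near zero, so it lies outside the Lipschitz class of Andraos and Ghossoub (2026a). Example 3.5(d) and Subsection 3.3 cover Lipschitz distortions.

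A deterministic contract gives *partial coverage* if $0<R(\bar L)<\bar L$, that is, if it is neither full insurance nor no insurance.

**Theorem 4.2.** *Under Assumption 4.1, every deterministic contract $(R,p)$ with partial coverage is superseded at every type. The superseding contract denies the claim with a small probability, applies a smaller retention $(1-\varepsilon)R$ otherwise, and has a higher premium.*

*Consequently, for any prior, no menu that gives deterministic partial coverage to a positive mass of types is incentive efficient.*

*Proof.* See Appendix B.5. ∎

An exclusion probability $\kappa$ costs type $\theta$ an amount of order $\kappa^{\gamma(\theta)}$. The derivative of this cost in $\theta$ is larger by a factor that diverges as $\kappa\to0$. A rare exclusion therefore sorts types more cheaply than the retention it replaces.

### 4.2. Solution Characterization

We now reinstate Assumption 2.3 and compute the efficient menus for power distortions.

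**Assumption 4.3.** $\Theta\subset(0,1)$, $h_\theta(x)=x^{1-\theta}$, and $X$ has an increasing hazard rate. The map $\theta\mapsto\pi_\theta$ is $C^2$, non-decreasing and log-concave. With $s=-\log\pi_\theta$ and $\sigma=\partial_\theta\log\pi_\theta$, for all $\theta$,

$$s>\frac1{1-\theta}+\theta\sigma,\qquad (1-\theta)e^{\theta s}\ge1+\theta s+\theta(1-\theta)\sigma. \tag{4.1}$$

Condition (4.1) says that claims are rare. It holds once all claim probabilities are multiplied by a small enough constant.

Following Andraos and Ghossoub (2026a), take $\alpha\in[0,1)$ and a probability measure $\eta$ equivalent to $\mu$, and maximize

$$W_\alpha=\alpha\int_\Theta U_\theta(c_\theta)\,d\eta+(1-\alpha)\int_\Theta V_\theta(c_\theta)\,d\mu \tag{4.2}$$

over all feasible menus. Maximizers are incentive efficient when $\alpha>0$, and $\alpha=0$ is profit maximization. Let $\bar Q$ and $\bar Q_\eta$ be the survival functions of $\mu$ and $\eta$. We say that the *hazard conditions* hold if $\mu$ has a continuous positive density $q$, the ratio $\bar Q/q$ is non-increasing, and $\bar Q_\eta/\bar Q$ is non-decreasing.

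Define

$$K(\theta)=\int_0^\infty(\pi_\theta S(z))^{1-\theta}\,dz,\qquad D(\theta,\kappa)=K(\theta)\,\kappa^{1-\theta}.$$

Thus $D(\theta,\kappa)$ is the disutility of a pure exclusion. Put $r(\theta,0)=0$ and, for $0<\kappa\le1$,

$$r(\theta,\kappa)=\frac{1-\dfrac{\pi_\theta m\,\kappa^\theta}{(1-\theta)K(\theta)}}{\dfrac{K'(\theta)}{K(\theta)}-\dfrac1{1-\theta}-\log\kappa}.$$

The proof shows that $r$ is continuous and strictly increasing in $\kappa$. For $\alpha\le\frac12$, let $\mathcal M_\alpha$ be the menu of pure exclusions defined by

$$r(\theta,\kappa_\theta)=\min\{\Lambda_\alpha(\theta)^+,\,r(\theta,1)\},\qquad \Lambda_\alpha(\theta)=\frac{\bar Q(\theta)-\frac{\alpha}{1-\alpha}\bar Q_\eta(\theta)}{q(\theta)}, \tag{4.3}$$

$$p_\theta=K(\underline\theta)+\int_{\underline\theta}^{\theta}D_1(\vartheta,\kappa_\vartheta)\,d\vartheta-D(\theta,\kappa_\theta), \tag{4.4}$$

where $D_1$ is the derivative in the first argument. Let $\Pi(\alpha)$ be its profit.

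**Theorem 4.4.** *Suppose that Assumptions 2.3 and 4.3 hold. For any prior, almost every contract in an incentive-efficient menu is equivalent to a pure exclusion. Under the hazard conditions, $\kappa_\theta$ in (4.3) is non-increasing in $\theta$, and (4.2) is solved as follows.*

1. *If $\alpha\le\frac12$ and $\Pi(\alpha)\ge0$, then $\mathcal M_\alpha$ is optimal. This case includes $\alpha=0$.*
2. *If $\Pi(\min\{\alpha,\frac12\})<0$, then $\Pi$ has a zero $\alpha'\in(0,\min\{\alpha,\frac12\})$, and $\mathcal M_{\alpha'}$ is optimal.*
3. *If $\alpha>\frac12$ and $\Pi(\frac12)\ge0$, then full coverage at the common premium $m\int_\Theta\pi_\theta\,d\mu$ is optimal.*

*Proof.* See Appendix B.6. ∎

In this market, the layers of the deterministic theory disappear entirely. For a monopolist, $\Lambda_0>0$ below $\bar\theta$, so only the highest type is fully insured. Every other insured type buys a nondegenerate lottery.

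### 4.3. Alternative Ordering

We now let higher types be less risk averse, while still valuing coverage more. Under dual utility, $k_\theta$ depends only on $y$.

**Assumption 4.5.** $X$ is bounded, each $h_\theta$ is concave and $C^1$ on $(0,1)$, and the following hold.

1. If $\vartheta>\theta$, then $k_\vartheta(y)/k_\theta(y)$ is non-decreasing in $y$.
2. The function $v(\theta,l)=h_\theta(\pi_\theta S(l))$ is non-decreasing and Lipschitz in $\theta$, uniformly in $l$.

Condition 1 says that $y\mapsto h_\theta(\pi_\theta y)$ becomes less concave as $\theta$ rises. Condition 2 is the requirement of Andraos and Ghossoub (2026a) that the increase in risk outweigh the decrease in risk aversion. Both hold in Example 3.5(d) if $\pi_\theta$ and $\beta_\theta$ are Lipschitz, $\beta_\theta\pi_\theta$ is non-increasing, and $(1+\beta_\theta)\pi_\theta$ is non-decreasing.

**Theorem 4.6.** *Under Assumptions 2.3 and 4.5, for any prior and any feasible menu, some feasible deterministic menu of straight deductibles earns at least as much profit.*

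*Proof.* See Appendix B.7. ∎

This result concerns profit only. It makes no claim about the other points of the efficient frontier.

## 5. Conclusion

Allowing the indemnity schedule to be random changes which insurance contracts are incentive efficient. With a risk-neutral insurer, a common claim size, and preferences satisfying Assumption 3.4, one deductible and one random limit describe the efficient contracts for every population. An increasing hazard rate turns the limit into an exclusion, and a log-convex density removes the need to randomize. Under the assumptions of Section 4, the association between risk and risk aversion is decisive. When it is positive, deterministic partial coverage is inefficient. When it is negative, a monopolist needs only deductibles.

The premium has been certain throughout. Premium lotteries, and the form of efficient contracts when the claim-size distribution depends on the type, remain open.

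## Appendix A. Mathematical Background

### A.1. Measurable Selection

An analytic subset of a product of standard Borel spaces has a universally measurable projection, and it admits a universally measurable selection on that projection (Kechris, 1995, Theorems 18.1 and 21.10). For a given $\mu$, the selection is Borel on a Borel subset of the projection that has full measure in it.

### A.2. The Envelope Formula

Let $\Theta=[\underline\theta,\bar\theta]$, and let allocation $x$ at premium $p$ give utility $-p-D(\theta,x)$. Suppose that $D$ is absolutely continuous in $\theta$, with a bounded derivative $D_1$. If $D$ is $C^1$ in $\theta$, the utilities in any incentive-compatible menu satisfy

$$U(\theta)=U(\underline\theta)-\int_{\underline\theta}^\theta D_1(s,x_s)\,ds \tag{A.1}$$

(Milgrom and Segal, 2002, Theorem 2).

For the converse, let $x\in[0,\bar x]$, where $\bar x$ is no insurance, and let $D$ and $D_1$ be non-decreasing in $x$. Take $x_\theta$ non-increasing, and define premia by (A.1) with $U(\underline\theta)=-D(\underline\theta,\bar x)$. Then:

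- The advantage to type $\theta$ of its own contract over that of $\vartheta$ is $\int_\vartheta^\theta[D_1(s,x_\vartheta)-D_1(s,x_s)]\,ds\ge0$.
- Its rent over no insurance is $\int_{\underline\theta}^\theta[D_1(s,\bar x)-D_1(s,x_s)]\,ds\ge0$.
- Its premium is at least $D(\underline\theta,\bar x)-D(\underline\theta,x_\theta)\ge0$.

### A.3. Retained Losses

For $R\in\mathcal R$, put $J(z)=\sup\{l:R(l)\le z\}-z\in[0,\infty]$. This function is right-continuous. It is non-decreasing because $R$ is 1-Lipschitz. Since $R(l)>z$ exactly when $l>z+J(z)$,

$$G_\lambda(z)=\mathbb E_\lambda\,S(z+J(z)). \tag{A.2}$$

If $S$ is log-concave, then $S(z+j)/S(z)$ is non-increasing in both $z$ and $j$. In that case,

$$G_\lambda/S\ \text{ is non-increasing on }[0,\bar L)\text{, for every }\lambda. \tag{A.3}$$

For deterministic $R$, this is the classical link between the dispersive and hazard rate orders (Shaked and Shanthikumar, 2007, Section 3.B).

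### A.4. The Cut Criterion

A function has *pattern* $(+,-,+)$ if it is nonnegative, nonpositive and nonnegative on three consecutive, possibly empty, intervals that cover $\mathbb R_+$. Other patterns are defined in the same way. The next lemma is a planar form of the criterion of Karlin and Novikoff (1963).

**Lemma A.1.** *Let $G$ and $\tilde G$ be non-increasing, with $0\le G,\tilde G\le S$. Let $\xi$ be a rank index, and let $\rho$ be a finite measure on $\Omega$ with a positive density. Suppose that*

$$\Delta=\big(\mathbf 1_{\{y<\tilde G(z)\}}-\mathbf 1_{\{y<G(z)\}}\big)\rho$$

*has total mass zero, and that $\xi$ and $\Phi(\xi)$ are $\rho$-integrable.*

1. *If $\tilde G-G$ has pattern $(-,+)$ and $\Phi$ is non-decreasing, then $\int\Phi(\xi)\,d\Delta\ge0$.*
2. *If $\tilde G-G$ has pattern $(+,-,+)$, $\int\xi\,d\Delta=0$, and $\Phi$ is convex, then $\int\Phi(\xi)\,d\Delta\ge0$.*

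*If $\Delta\ne0$, the inequalities are strict for strictly increasing and strictly convex $\Phi$, respectively.*

*Proof.* Take two points between the graphs, one in $\{G\le y<\tilde G\}$ and one in $\{\tilde G\le y<G\}$. Label them $(z,y)$ and $(z',y')$ with $z<z'$. Then either $y\ge G(z)\ge G(z')>y'$, or the same holds with $\tilde G$. Hence $\xi(z,y)\le\xi(z',y')$.

In part 1, every value of $\xi$ on the negative region is therefore at most every value on the positive region. The regions have equal mass, which gives the inequality. Strictness follows because level sets of $\xi$ are null.

In part 2, suppose $\Delta\neq0$, and let $E_1,E_2,E_3$ be the three successive regions. Then $\rho(E_2)>0$. If $E_1$ or $E_3$ were null, part 1 would contradict $\int\xi\,d\Delta=0$. So $a=\inf_{E_2}\xi$ and $b=\sup_{E_2}\xi$ lie between values of $\xi$, and $a<b$. Moreover, $\xi\le a$ on $E_1$ and $\xi\ge b$ on $E_3$.

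Subtract from $\Phi$ the affine function that agrees with it at $a$ and $b$. This leaves the integral unchanged. The remainder is nonnegative on $E_1\cup E_3$ and nonpositive on $E_2$. If $\Phi$ is strictly convex, the remainder is negative a.e. on $E_2$. ∎

## Appendix B. Proofs of Main Results

### B.1. Proof of Lemma 3.3

Use Appendix A.1 to select $c_\theta'$ with $(\theta,c'_\theta)\in B$ on a Borel subset of full measure in $\Theta_B$. Put $c'_\theta=c_\theta$ elsewhere. For all $\theta$ and $\vartheta$,

$$U_\vartheta(c'_\vartheta)=U_\vartheta(c_\vartheta)\ge U_\vartheta(c_\theta)\ge U_\vartheta(c'_\theta).$$

Utilities, participation and incentive compatibility are thus preserved. Profit weakly rises, and it rises strictly if $\mu(\Theta_B)>0$. ∎

### B.2. Proof of Theorem 3.6

Fix $\theta$ and a contract $(\lambda,p)$. Write $G=G_\lambda$ and $d\rho=k_\theta\,dz\,dy$, and put

$$M_i(\tilde G)=\int_{\{y<\tilde G(z)\}}\xi^i\,d\rho,\qquad i=0,1.$$

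Both functionals are continuous under $L^1$ convergence of $\tilde G$, because $(1+|\xi|)k_\theta$ is integrable.

**Step 1: a criterion for superseding.** Let $(\tilde\lambda,p)$ be a contract, put $\tilde G=G_{\tilde\lambda}$, and suppose that

$$\tilde G-G\text{ has pattern }(+,-,+),\qquad M_0(\tilde G)=M_0(G),\qquad M_1(\tilde G)=M_1(G). \tag{B.1}$$

By (3.1), Assumption 3.4 and Lemma A.1(2),

$$U_\vartheta(\lambda,p)-U_\vartheta(\tilde\lambda,p)=\int\frac{k_\vartheta}{k_\theta}\,d\Delta\ge0,$$

with equality at $\vartheta=\theta$. If $\tilde G\ne G$, right-continuity gives $\Delta\neq0$, and so

$$V_\theta(\tilde\lambda,p)-V_\theta(\lambda,p)=\pi_\theta\int\frac1{k_\theta}\,d\Delta>0.$$

Thus $(\tilde\lambda,p)$ either supersedes $(\lambda,p)$ at $\theta$ or is equivalent to it.

**Step 2: matching the two moments.** A *chain for $G$* is a family $(H_\tau)_{\tau\in[0,1]}$ of non-increasing functions such that:

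- $0\le H_\tau\le S$, and $H_\tau$ is non-decreasing in $\tau$;
- $\int H_\tau=\tau m$;
- each $H_\tau-G$ has pattern $(-,+)$.

Given a chain, define for $d\in[0,\infty]$

$$G_{d,\tau}=S\,\mathbf 1_{[0,d)}+H_\tau\,\mathbf 1_{[d,\infty)}.$$

Each $G_{d,\tau}-G$ has pattern $(+,-,+)$, and $(d,\tau)\mapsto G_{d,\tau}$ is continuous into $L^1$. We show that some $G_{d,\tau}$ satisfies (B.1).

Choose $\tau_0$ with $M_0(H_{\tau_0})=M_0(G)$. For $\tau\le\tau_0$,

$$M_0(G_{0,\tau})\le M_0(G)\le M_0(S)=M_0(G_{\infty,\tau}),$$

so some $d$ gives $M_0(G_{d,\tau})=M_0(G)$. The functions $G_{d,\tau}$ are ordered in $d$ and $k_\theta>0$. The resulting function is therefore unique in $L^1$, and we call it $G^\tau$. Uniqueness and the compactness of $[0,\infty]$ make $\tau\mapsto G^\tau$ continuous.

At $\tau=0$ we have $G^0=S\mathbf 1_{[0,d)}$, so $G-G^0$ has pattern $(-,+)$. At $\tau=\tau_0$ we have $G^{\tau_0}=H_{\tau_0}$. Lemma A.1(1) gives

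$$M_1(G^0)\le M_1(G)\le M_1(G^{\tau_0}).$$

The intermediate value theorem now yields (B.1).

**Step 3: the chains.** A deductible $d$ with random limit $Y$ has survival function $S(z)$ for $z<d$ and $\mathbb E\,S(z+Y)$ for $z\ge d$. It therefore suffices to find a chain of the form $H_\tau=\mathbb E\,S(\cdot+Y_\tau)$, with $Y_\tau$ of the required kind.

For part 1, take the random function $J$ in (A.2), and set $J(0-)=0$ and $J(\infty)=\infty$. Put

$$n(z)=\mathbb E(X-J(z))^+,\qquad n(z-)=\mathbb E(X-J(z-))^+.$$

The function $n$ is non-increasing and right-continuous, with the indicated left limits. Also $n(0-)=m$ and $n(\infty)=0$. Let $z_\tau$ be the least $z\in[0,\infty]$ with $n(z)\le\tau m$. Then $n(z_\tau)\le\tau m\le n(z_\tau-)$.

Let $Y_\tau$ equal $J(z_\tau-)$ or $J(z_\tau)$ according to an independent coin, whose bias is chosen so that $\int H_\tau=\mathbb E(X-Y_\tau)^+=\tau m$. These functions are ordered in $\tau$ because $J$ is monotone. We have $J(z)\le Y_\tau$ for $z<z_\tau$ and $J(z)\ge Y_\tau$ for $z\ge z_\tau$. By (A.2), $H_\tau-G$ has pattern $(-,+)$.

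For part 2, take $H_\tau=\tau S$, which corresponds to exclusion probability $\tau$. This is a chain by (A.3).

For part 3, Theorem 3.7, proved independently below, gives $G(z)=S(z+J(z))$ for a deterministic non-decreasing $J$. The functions $S(\cdot+j)$, $j\in[0,\infty]$, indexed by their integrals, then form a chain.

**Step 4: menus.** Take a feasible menu and one of the three classes of contracts. Let $B$ consist of the pairs $(\theta,c)$ such that $c$ belongs to the class, has premium $p_\theta$, satisfies (B.1) relative to $c_\theta$, and is not equivalent to $c_\theta$. This set is the projection of a Borel set in which $d$, the law of $Y$ and the two crossing points are extra coordinates. Hence it is analytic.

By Step 1, Lemma 3.3 applies. By Steps 2 and 3, if $\theta\notin\Theta_B$, then $c_\theta$ is already equivalent to a contract in the class. This proves the three equivalence statements and the final assertion.

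**Step 5: bounded claims in part 2.** We have $G_{\lambda_\theta}/S=1$ on $[0,d)$, and this ratio is constant on $[d,\bar L)$. It is the mean of the functions $N_R=G_R/S$, which take values in $[0,1]$ and are non-increasing by (A.3). Hence almost every $N_R$ equals $1$ on $[0,d)$ and is constant on $[d,\bar L)$.

If $R(\bar L)=\bar L$, then $R(X)=X$. Otherwise $N_R$ vanishes near $\bar L$, so it vanishes on $[d,\bar L)$, and $R(X)$ has the law of $\min\{X,d\}$. Two non-decreasing functions of $X$ with the same law agree almost surely. ∎

### B.3. Proof of Theorem 3.7

The function $S$ is a decreasing homeomorphism from $[0,\bar L]$ onto $[0,1]$. For $s>0$, put $\Phi_s(y)=S(S^{-1}(y)+s)$, which is continuous on $[0,1]$.

We first show that statement 1 holds if and only if every $\Phi_s$ is concave. If $\bar L<\infty$ and $s<\bar L$, then $\Phi_s$ vanishes near $0$ and is positive near $1$, so it is not concave. If $\bar L=\infty$, then $\Phi_s'(S(l))=f(l+s)/f(l)$. Concavity for all $s$ then says that all these ratios are non-decreasing in $l$. For continuous $f$, this is log-convexity.

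**$1\Rightarrow2$.** Since $J$ is non-decreasing, each $R$ satisfies $G_R(z+s)\le\Phi_s(G_R(z))$. By Jensen's inequality, so does each $G_\lambda$. Thus $T=S^{-1}\circ G_\lambda$ is right-continuous and satisfies $T(z+s)\ge T(z)+s$. Define

$$R^*(l)=\min\{z\ge0:T(z)\ge l\}.$$

This function is non-decreasing, vanishes at $0$, and satisfies $R^*(l+s)\le R^*(l)+s$, so $R^*\in\mathcal R$. Moreover, $R^*(l)>z$ exactly when $l>T(z)$. Hence $G_{R^*}=S\circ T=G_\lambda$.

**$2\Rightarrow3$.** Replace both contracts of a menu by equivalent deterministic ones.

**$3\Rightarrow1$.** Suppose that statement 1 fails. Then some $\Phi_s$ violates midpoint concavity at two points $S(l_1),S(l_2)\in(0,1)$. The even lottery between the retentions $(l-l_1)^+$ and $(l-l_2)^+$ has a survival function $G$ with $G(s)>\Phi_s(G(0))$.

It follows that $[G(s),G(0)]\subset(0,1)$, and that $S$ takes values in this interval on a set of length less than $s$. The function $G$ does so on all of $[0,s]$. Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on this interval and is supported in a small enough neighbourhood of it within $(0,1)$. With $\Psi(\tilde G)=\int\psi(\tilde G(z))\,dz$, we obtain

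$$\Psi(G)\ge s>\Psi(S)\ge\int\psi(S(l))R'(l)\,dl=\Psi(G_R)\qquad\text{for all }R\in\mathcal R. \tag{B.2}$$

Take two equally likely types with $\pi=\frac14$. Put $w(x)=x(1-x)/4$ and

$$h_1(x)=x+w(x),\qquad h_2(x)=x+2w(x)+\varepsilon\psi(4x).$$

For small $\varepsilon>0$ this market is ordered, and $h_2-h_1$ is increasing on $[0,\frac14]$. Write $Z(\tilde G)=\int w(\tilde G(z)/4)\,dz$.

Consider a feasible menu in which type 1's contract has survival function $G_1$. By participation, the profit from type 1 is at most $Z(S)-Z(G_1)$. The surplus from type 2 is at most $2Z(S)+\varepsilon\Psi(S)$. Since type 2 can take type 1's contract, its rent is at least

$$Z(S)-Z(G_1)+\varepsilon\big(\Psi(S)-\Psi(G_1)\big). \tag{B.3}$$

The two profits therefore sum to at most $2Z(S)+\varepsilon\Psi(G_1)$.

This bound is attained for any attainable $G_1$. Charge type 1 its reservation premium, and give type 2 full coverage at the premium that makes it indifferent between the two contracts. Type 1 does not prefer full coverage, because $h_1\le h_2$. Type 2 participates, because $G_1\le S$ and the monotonicity of $h_2-h_1$ make (B.3) nonnegative.

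By (B.2), the choice $G_1=G$ earns strictly more than the supremum over deterministic menus. ∎

### B.4. Proof of Proposition 3.8

Take types $j=1,\dots,N$ with $\pi=\frac12$ and $\mu\{i\ge j\}=2^{1-j}$. For $\varepsilon\in(0,1)$, put

$$a_j=2^{j-N-2},\qquad h_j(x)=x+a_j\min\{2x/\varepsilon^{2j-1},\,1,\,2(1-x)\}.$$

This market is ordered. Describe a contract by $G$ and by its profit $t$, which is the same for all types. The gain of type $i$ over no insurance is

$$a_i\int_0^{\bar L}\Big[\min\{S/\varepsilon^{2i-1},1\}-\min\{G/\varepsilon^{2i-1},1\}\Big]dz-t .$$

All limits below are taken as $\varepsilon\to0$ with $N$ fixed. The full-information profit tends to

$$P=\bar L\sum_j\mu\{j\}a_j=(N+1)2^{-N-2}\bar L.$$

Fix $\zeta\in(0,1)$. Offer type $j$ the pure exclusion $\kappa_j=\varepsilon^{2j}$ with $t_j=(1-\zeta)a_j\bar L$. The gain of type $i$ from contract $j$ tends to $a_i\bar L-t_j$ if $i\le j$, and to $-t_j$ if $i>j$. In the limit, each type strictly prefers its own contract to all others and to no insurance. The menu is thus feasible for small $\varepsilon$, and it earns $(1-\zeta)P$.

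For a deterministic indemnity $I$, the gain of type $i$ is

$$a_i\int_0^{\bar L}\min\{S/\varepsilon^{2i-1},1\}\,I'\,dl-t=a_iI(\bar L)-t+o(1),$$

uniformly in $I$. In a feasible deterministic menu, put $x_j=I_j(\bar L)$ and $x_0=t_0=0$. Participation and the adjacent downward constraints give $t_j-t_{j-1}\le a_j(x_j-x_{j-1})+o(1)$. The profit is therefore

$$\sum_j2^{1-j}(t_j-t_{j-1})\le2^{-N-1}x_N+o(1)\le\frac{2P}{N+1}+o(1).$$

Choose $\zeta<\delta$ and $N$ with $2/(N+1)<\delta$, and then take $\varepsilon$ small. ∎

### B.5. Proof of Theorem 4.2

Fix $\theta$ and a deterministic contract $(R,p)$ with partial coverage. Below, $c$ and $C$ denote positive constants that depend only on the primitives and on $R$. Primes on functions of $\vartheta$ denote derivatives in $\vartheta$.

**Step 1: the perturbation.** Let $D(\vartheta)=\int_0^{\bar L}h_\vartheta(S_\vartheta(l))R'(l)\,dl$ be the disutility of $R$. For $\kappa\in(0,1)$ and $\varepsilon\in[0,1]$, consider the lottery that denies the claim with probability $\kappa$ and otherwise applies $(1-\varepsilon)R$.

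For $z\in(0,\bar L)$ and $s\in(0,1)$, define

$$w_0(l)=\mathbf 1_{\{(1-\varepsilon)R(l)>z\}},\qquad w_1(l)=\mathbf 1_{\{l>z\}}-w_0(l),\qquad w_2=w_0+sw_1,$$

and put $P_i(\vartheta)=\mathbb E\,w_i(L_\vartheta)$. The disutility of the lottery is

$$\int_0^{\bar L}h_\vartheta(P_0+\kappa P_1)\,dz=(1-\varepsilon)D(\vartheta)+A(\vartheta),$$

where

$$A(\vartheta)=\int_0^{\bar L}\!\!\int_0^\kappa\varphi\,ds\,dz,\qquad \varphi=P_1\,h_\vartheta'(P_2).$$

We omit the values of $z$ with $P_1=0$, a set that does not depend on $\vartheta$.

**Step 2: derivative bounds.** By Assumption 4.1(1), the first two derivatives of $\log P_1$ and $\log P_2$ are bounded uniformly in $(\vartheta,z,s,\varepsilon)$. Put $t=-\log P_2\ge0$. Then

$$\log\varphi=\log P_1+(1-\gamma(\vartheta))\,t+\log b(\vartheta,t).$$

Hence $(\log\varphi)'=|\gamma'|\,t+O(1)$ and $(\log\varphi)''=O(1+t)$. Since $|\gamma'|$ is bounded away from zero,

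$$ct-C\le\frac{\varphi'}{\varphi}\le C(1+t),\qquad ct^2-C\le\frac{\varphi''}{\varphi}\le C(1+t^2). \tag{B.4}$$

Let $\gamma_0=\frac12\min\gamma$. Since $P_2\ge sP_1$,

$$(1+t^2)\varphi\le CP_1P_2^{\gamma_0-1}\le Cs^{\gamma_0-1}.$$

We may therefore differentiate twice under the integral, and

$$|A'|+|A''|\le C\kappa^{\gamma_0}. \tag{B.5}$$

With $\varepsilon=1$ we have $h_\vartheta(S_\vartheta(z))=\int_0^1\varphi\,ds$, so the same bounds show that $D$ is $C^2$. Assumption 4.1(3) gives $D'>0$ on $\Theta$.

**Step 3: rare exclusions.** For $z>R(\bar L)$ we have $P_0=0$. With $\gamma_1=\max\gamma<1$, it follows that

$$A(\vartheta)\ge\int_{R(\bar L)}^{\bar L}h_\vartheta(\kappa S_\vartheta(z))\,dz\ge c\,\kappa^{\gamma_1}.$$

For fixed $M$, the set $\{t\le M\}$ contributes at most $Ce^M\kappa$ to $A$. Let $\bar t$ be the mean of $t$ under the probability measure $\varphi\,ds\,dz/A$. The last two bounds show that $\bar t\to\infty$ as $\kappa\to0$, uniformly in $(\vartheta,\varepsilon)$.

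By (B.4) and Jensen's inequality, $c\bar t-C\le A'/A\le C(1+\bar t)$ and $A''/A\ge c\bar t^{\,2}-C$. Hence

$$\frac{A'}{A}\to\infty\quad\text{and}\quad\frac{A''}{A'}\to\infty,\qquad\text{uniformly in }(\vartheta,\varepsilon). \tag{B.6}$$

**Step 4: incentives.** Fix $\kappa$ small. The dual-utility value of a random variable is 1-Lipschitz in the supremum norm, so $A$ depends continuously on $\varepsilon$, uniformly in $\vartheta$. By (B.5) and the Arzelà–Ascoli theorem, so does $A'$.

The quantity $A'(\theta)-\varepsilon D'(\theta)$ is positive at $\varepsilon=0$ by (B.6), and negative at $\varepsilon=1$ by (B.5). Choose $\varepsilon\in(0,1)$ at which it vanishes.

By (B.6), $(\log(A'/D'))'=A''/A'-D''/D'>0$ on $\Theta$. Thus $A'/D'$ is increasing and equals $\varepsilon$ at $\theta$. It follows that $A-\varepsilon D$ attains its minimum over $\Theta$ at $\theta$. Charge

$$\tilde p=p+\varepsilon D(\theta)-A(\theta).$$

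The utility of type $\vartheta$ changes by $(A-\varepsilon D)(\theta)-(A-\varepsilon D)(\vartheta)\le0$, with equality at $\vartheta=\theta$.

**Step 5: profit.** Put $D^{In}=\int_0^{\bar L}h^{In}(S_\theta(l))R'(l)\,dl$. Assumption 4.1(3) gives $D^{In}<D(\theta)$. Every realized indemnity is at most $I+\varepsilon R$, so the insurer's cost rises by at most $\varepsilon D^{In}$. Its gain is at least

$$\tilde p-p-\varepsilon D^{In}=\varepsilon\Big[D(\theta)-D^{In}-D'(\theta)\frac{A(\theta)}{A'(\theta)}\Big].$$

By (B.6), this is positive for small $\kappa$. In particular $\tilde p>p$, and the new contract supersedes the old one.

Finally, the utilities of these contracts are continuous in $\vartheta$. Superseding by such a contract is therefore a Borel condition on $(\theta,\kappa,\varepsilon)$, and Lemma 3.3 gives the second assertion. ∎

### B.6. Proof of Theorem 4.4

A log-concave $S$ has at most exponential tails, so all integrals below are finite and smooth in $\theta$. We use the following elementary fact twice. If $\beta>0$ and $c\ge1+\theta\beta$, then

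$$t\mapsto\frac{1-c^{-1}e^{-\theta t}}{\beta+t}\quad\text{is positive and strictly decreasing on }[0,\infty). \tag{B.7}$$

Indeed, its derivative has the sign of $1+\theta\beta+\theta t-ce^{\theta t}$, which is negative for $t>0$.

**Step 1: pure exclusions.** Put $t=-\log y$ and $a(\theta)=\log(1-\theta)+(1-\theta)\log\pi_\theta$. Then $k_\theta=e^{a+\theta t}$ and

$$a'=s-\frac1{1-\theta}+(1-\theta)\sigma,\qquad a''=-\frac1{(1-\theta)^2}-2\sigma+(1-\theta)\sigma'.$$

Assumption 4.3 gives

$$a'>\sigma\ge0,\qquad a''\le-\frac1{(1-\theta)^2},\qquad \frac{e^{a}}{\pi_\theta}\ge1+\theta\Big(a'+\frac1{1-\theta}\Big). \tag{B.8}$$

Thus $\dot k_\theta:=\partial_\theta k_\theta=(a'+t)k_\theta$ is positive, and

$$\partial_\theta\partial_t\log\dot k_\theta=1-\frac{a''}{(a'+t)^2}>0.$$

Fix $\theta$ and a contract with survival function $G$ and premium $p$. Let $d\rho=\dot k_\theta\,dz\,dy$. Choose the unique $\kappa\in[0,1]$ for which the regions under $\tilde G=\kappa S$ and under $G$ have equal $\rho$-mass. By (A.3), $\tilde G-G$ has pattern $(-,+)$, so Lemma A.1(1) applies with $\xi=t$.

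Let $\delta(\vartheta)$ be type $\vartheta$'s disutility from $\tilde G$ minus its disutility from $G$. Then $\delta'(\vartheta)=\int(\dot k_\vartheta/\dot k_\theta)\,d\Delta$. The ratio increases in $t$ for $\vartheta>\theta$ and decreases in $t$ for $\vartheta<\theta$. Hence $\delta$ is minimized at $\theta$. Also, $\delta(\theta)=\int(a'+t)^{-1}d\Delta\le0$.

Charge $p-\delta(\theta)\ge p$ for the pure exclusion. Type $\theta$ is indifferent, and no type gains. Profit changes by

$$-\int\frac{k_\theta-\pi_\theta}{\dot k_\theta}\,d\Delta=-\int\frac{1-\pi_\theta e^{-a}e^{-\theta t}}{a'+t}\,d\Delta. \tag{B.9}$$

By (B.7) and (B.8), this is positive unless $G=\kappa S$. The construction is Borel, so Lemma 3.3 proves the first assertion.

**Step 2: properties of $r$.** Put $\gamma=1-\theta$ and $M(\theta)=\int_0^\infty S^{1-\theta}dz\ge m$. The length of $\{z:-\log S(z)\le t\}$ is concave in $t$. The image of Lebesgue measure on $[0,\bar L)$ under $-\log S$ is therefore a positive mixture of a point mass at $0$ and Lebesgue measures on intervals $[0,T]$ with $T\le\infty$. Now

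$$\int_0^T\Big(t-\frac1\gamma\Big)e^{-\gamma t}dt=-\frac{Te^{-\gamma T}}{\gamma}\le0,\qquad \int_0^T\Big(t^2-\frac{2t}\gamma\Big)e^{-\gamma t}dt=-\frac{T^2e^{-\gamma T}}{\gamma}\le0,$$

and both integrands are nonpositive at $t=0$.

Under the density $S^\gamma/M$, the variable $t=-\log S$ thus satisfies $\mathbb E\,t\le1/\gamma$ and $\mathbb E(t-1/\gamma)^2\le1/\gamma^2$. Its mean and variance are $(\log M)'$ and $(\log M)''$. Hence

$$0\le(\log M)'\le\frac1\gamma,\qquad(\log M)''\le\frac1{\gamma^2}.$$

Put $b=a+\log M=\log((1-\theta)K)$ and $c=e^b/(\pi_\theta m)$. By (B.8),

$$b'>\sigma\ge0,\qquad b''\le0,\qquad c\ge1+\theta b'.$$

With $t=-\log\kappa$, we have

$$r(\theta,\kappa)=\frac{1-c^{-1}e^{-\theta t}}{b'+t}.$$

By (B.7), $r$ increases continuously and strictly in $\kappa$, starting from $r(\theta,0)=0$. It is also non-decreasing in $\theta$, because $c$ is increasing and $b'$ is non-increasing. Finally,

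$$\partial_\kappa D_1=(b'+t)e^{b+\theta t}>0. \tag{B.10}$$

**Step 3: the problem without the insurer's constraint.** Let $\alpha\le\frac12$ and $\mathcal D_\theta(G)=\int(\pi_\theta G)^{1-\theta}dz$. Write $\dot{\mathcal D}_\theta(G)$ for its derivative in $\theta$ at fixed $G$. For an incentive-compatible menu, (A.1) and Fubini's theorem give

$$\frac{W_\alpha}{1-\alpha}=-\frac{1-2\alpha}{1-\alpha}\,U(\underline\theta)+\int_\Theta\Big[\Lambda_\alpha\dot{\mathcal D}_\theta(G_\theta)-\mathcal D_\theta(G_\theta)+\pi_\theta\!\int G_\theta-\pi_\theta m\Big]d\mu .$$

Participation requires $U(\underline\theta)\ge-K(\underline\theta)$, and the first term is largest at equality.

The replacement in Step 1 preserves $\dot{\mathcal D}_\theta$. By (B.9), it weakly raises $\pi_\theta\int G-\mathcal D_\theta(G)$. To maximize the bracket, it is therefore enough to consider $G=\kappa S$. The derivative of the bracket in $\kappa$ is then

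$$(b'+t)\,e^{b+\theta t}\,\big[\Lambda_\alpha(\theta)-r(\theta,\kappa)\big].$$

Hence (4.3) is its unique maximizer.

The hazard conditions make $\Lambda_\alpha^+$ non-increasing. Since $r$ is non-decreasing in $\theta$, the function $\kappa_\theta$ is non-increasing. By (B.10) and Appendix A.2, the premia (4.4) are nonnegative and satisfy all of the agent's constraints, with $U(\underline\theta)=-K(\underline\theta)$. So $\mathcal M_\alpha$ maximizes $W_\alpha$ subject to those constraints.

**Step 4: the insurer's constraint.** If $\Pi(\alpha)\ge0$, then $\mathcal M_\alpha$ is feasible and hence optimal. Offering only full coverage, at a premium strictly between $\pi_{\bar\theta}m$ and $K(\bar\theta)$, earns a positive profit. Thus $\Pi(0)>0$, which completes case 1.

For $0<\alpha'\le\alpha$, every menu satisfies

$$W_\alpha=\frac{\alpha}{\alpha'}W_{\alpha'}-\Big(\frac{\alpha}{\alpha'}-1\Big)\int_\Theta V_\theta\,d\mu.$$

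A feasible zero-profit maximizer of $W_{\alpha'}$ therefore also maximizes $W_\alpha$ among feasible menus.

In case 2, each $\kappa_\theta$ is continuous in the social weight, so $\Pi$ is continuous by dominated convergence. It has a zero $\alpha'$ in the stated interval, and the preceding observation applies.

In case 3, the hazard conditions give $\bar Q_\eta\ge\bar Q$. Thus $\mathcal M_{1/2}$ is full coverage at the premium $K(\underline\theta)$. Lowering this premium to the break-even level preserves feasibility and leaves $W_{1/2}$ unchanged. The observation applies with $\alpha'=\frac12$. ∎

### B.7. Proof of Theorem 4.6

Take a feasible menu with survival functions $G_\theta$ and premia $p_\theta$.

**Step 1: deductibles.** Let $d_\theta\in[0,\bar L]$ be the unique deductible that gives type $\theta$ the same disutility as $G_\theta$. The difference $G_\theta-S\mathbf 1_{[0,d_\theta)}$ has pattern $(-,+)$.

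Apply Lemma A.1(1) with $d\rho=k_\theta\,dz\,dy$ and $\xi=-y$. The ratios $k_\vartheta/k_\theta$, for $\vartheta>\theta$, and $1/k_\theta$ are non-increasing in $\xi$. At the premium $p_\theta$, the deductible is therefore weakly worse than the original contract for every higher type, and it earns weakly more from type $\theta$.

Put

$$B(s,d)=\int_d^{\bar L}\partial_s v(s,l)\,dl,$$

using a bounded nonnegative Borel version of the derivative. Let $\omega(\theta)\ge0$ be type $\theta$'s rent over no insurance in the original menu. Incentive compatibility and the preceding comparison give

$$\omega(\theta)\ge\omega(\vartheta)+\int_\vartheta^\theta B(s,d_\vartheta)\,ds\qquad\text{for }\vartheta\le\theta. \tag{B.11}$$

**Step 2: monotonicity.** Put $\hat d(\theta)=\inf_{\vartheta\le\theta}d_\vartheta$. For a finite set $F\subset\Theta$ containing $\underline\theta$, put $d^F(s)=\min\{d_\vartheta:\vartheta\in F,\ \vartheta\le s\}$. Adding (B.11) along the types at which this running minimum changes gives

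$$\omega(\theta)\ge\int_{\underline\theta}^\theta B(s,d^F(s))\,ds.$$

For each rational $\tau\in\Theta$, choose a sequence of types in $[\underline\theta,\tau]$ along which $d_\vartheta\to\hat d(\tau)$. Let $F$ increase to a countable set containing all these sequences. Then $d^F\to\hat d$ at every continuity point of the monotone function $\hat d$. Dominated convergence yields

$$\omega(\theta)\ge\hat\omega(\theta):=\int_{\underline\theta}^\theta B(s,\hat d(s))\,ds.$$

By Appendix A.2, the deductibles $\hat d(\theta)$ can be offered with rents $\hat\omega(\theta)$ and nonnegative premia, and they satisfy all of the agent's constraints. Concavity of $h_\theta$ gives $v(\theta,l)\ge\pi_\theta S(l)$. The new profit from type $\theta$ is therefore

$$\int_{\hat d(\theta)}^{\bar L}(v-\pi_\theta S)\,dl-\hat\omega(\theta)\ \ge\ \int_{d_\theta}^{\bar L}(v-\pi_\theta S)\,dl-\omega(\theta).$$

The right side is the profit from the deductible in Step 1, which is at least the original profit from type $\theta$. Integrating over $\mu$ completes the proof. ∎
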